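\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{proposition}{Proposition}
\newtheorem*{corollary}{Corollary}
\def\Pr{\mathbb{P}}
\def\E{\mathbb{E}}
\def\eps{\epsilon}
\def\HC{\mathrm{HC}_n^*}
\def\BJ{\mathrm{BJ}_n^+}
\def\ALR{\mathrm{ALR}_n}
\def\vol{\mathrm{vol}}
\def\tO{\widetilde O}

\title{The Null Distributions of Higher Criticism and Berk-Jones,\\
and an Exactly Calibrated Average Likelihood Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For independent uniform p-values, the higher criticism and Berk-Jones
statistics approach their extreme value limit extremely slowly. We show that
the distribution functions of $\HC$ and $\sqrt{2\BJ}$ have the form
$e^{-\omega(b)}n^{-\nu(b)/2}$, up to a relative error $(\log n)^C/\sqrt n$ in
both tails. Here $\nu$ solves an explicit equation, and $\omega$ depends on the
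statistic but not on $n$. The bound is uniform over all thresholds $b>0$ for
higher criticism. For Berk-Jones it is uniform over $0<b\le\log n$, which
includes levels below every power of $n$. It yields the leading error of the
extreme value approximation and explains why that approximation works for one
statistic and fails for the other. The proof is built on a variant of Walther's
average likelihood ratio. This variant has an exact Pareto null distribution for
every $n$ and attains the optimal detection boundary for sparse normal mixtures.
\end{abstract}

\section{Introduction}

Suppose that $X_1,\ldots,X_n$ are i.i.d.\ with distribution function
$(1-\eps)\Phi+\eps\Phi(\cdot-\mu)$, and consider testing $H_0:\eps=0$.
Put $\eps=n^{-\beta}$ and $\mu=\sqrt{2r\log n}$ with $\beta\in(\frac12,1)$ and
$r\in(0,1)$. Consistent detection is possible above the curve
\[
\rho^*(\beta)=\begin{cases}\beta-\frac12,&\frac12<\beta\le\frac34,\\
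(1-\sqrt{1-\beta})^2,&\frac34<\beta<1,\end{cases}
\]
and impossible below it, see Ingster~(1997). A test \emph{attains the optimal
detection boundary} if its power tends to one whenever $r>\rho^*(\beta)$.

Let $p_{(1)}<\cdots<p_{(n)}$ be the ordered p-values $1-\Phi(X_i)$, and let
$m=\lfloor n/2\rfloor$. Donoho and Jin~(2004) proved that the boundary is
attained by higher criticism and by the statistic of Berk and Jones~(1979),
\[
\HC=\max_{i\le m}\frac{i-np_{(i)}}{\sqrt{np_{(i)}(1-p_{(i)})}},\qquad
\BJ=\max_{i\le m}\log LR_{n,i}.
\]
Here $LR_{n,i}=\bigl(\frac{i}{np_{(i)}}\bigr)^i
\bigl(\frac{1-i/n}{1-p_{(i)}}\bigr)^{n-i}$ if $p_{(i)}<i/n$, and $LR_{n,i}=1$
otherwise. Walther~(2011) introduced the average likelihood ratio
\[
\ALR=\frac12LR_{n,1}+\frac12\sum_{i=2}^{m}\frac{LR_{n,i}}{i\log(n/3)},
\]
which combined the strengths of the two in his simulations.

Walther also showed how little the limit theory says about these tests.
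After normalization, $\frac12(\HC)^2$ and $\BJ$ have the same extreme value
limit. Yet at $n=10^6$ the resulting 5\% critical value gives size 18.0\% for
the first and 6.2\% for the second. For $\BJ$ the approximation is already
usable at $n=100$, although its proof discards the first $\log^5n$ order
statistics. For $\ALR$ he could only conjecture a limit law.

This paper gives a description of the null distributions whose error is a power
of $n$. Section~\ref{exact} shows that the conjecture on $\ALR$ is false, and
that exchanging an average with a maximum produces a test with a closed-form
null distribution at every sample size. Section~\ref{main} uses this exact
result to prove the main theorem, an approximation to the null distributions of
$\HC$ and $\BJ$ with relative error $n^{-1/2}$ up to logarithms. It holds at all
positive thresholds for $\HC$ and at positive thresholds up to $\frac12\log^2n$
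for $\BJ$. Section~\ref{ev} deduces the error of the extreme value
approximation. Earlier work is discussed in Section~\ref{other}.

\section{Averaging over the proportion of false hypotheses}\label{exact}

\begin{proposition}
Under $H_0$, $\ALR\to\infty$ in probability.
\end{proposition}

\begin{proof}
If $i\to\infty$ with $i\le m$, then $LR_{n,i}$ converges in law to
$\exp(Z_+^2/2)$ with $Z\sim N(0,1)$. If in addition $j\le m$ and $j/i\to\infty$,
then $LR_{n,i}$ and $LR_{n,j}$ are asymptotically independent. Both facts follow
from the joint asymptotic normality of uniform order statistics. For fixed $R$,
the pairs $i\le j$ with $i\le R$ or $j\le Ri$ have total weight $o(1)$ under the
product of the weights $1/(i\log(n/3))$. So for each fixed $M$,
\[
\sum_{i=2}^m\frac{\min(LR_{n,i},M)}{i\log(n/3)}\ \longrightarrow\
\E\min(e^{Z_+^2/2},M)\qquad\text{in }L^2.
\]
The limit is unbounded in $M$.
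\end{proof}

To repair this, write
\[
\ell_\eps(i,t)=(1-\eps+\eps/t)^i(1-\eps)^{n-i},\qquad 0\le\eps\le1 .
\]
This is the likelihood ratio of $\mathrm{bin}(n,t+\eps(1-t))$ to
$\mathrm{bin}(n,t)$ at the count $i$, and
$LR_{n,i}=\max_\eps\ell_\eps(i,p_{(i)})$. Thus $\ALR$ maximizes over $\eps$ and
then averages over $i$. We will average over $\eps$ and then maximize over $i$.
With $(i)_k=i(i-1)\cdots(i-k+1)$, the binomial theorem gives
\begin{equation}\label{binom}
\ell_\eps(i,t)=\sum_{k=0}^n\binom nk\eps^k(1-\eps)^{n-k}M_k(i,t),\qquad
M_k(i,t)=\frac{(i)_k}{(n)_k\,t^k}.
\end{equation}
An average over $\eps$ is therefore a weighted sum of the $M_k$. We drop the
constant $M_0$ and define, for weights $w_k\ge0$ with sum $\bar w>0$,
\[
S_n(w)=\max_{1\le i\le n}\ \sum_{k=1}^nw_kM_k(i,p_{(i)}).
\]
A uniform prior on $\beta$ corresponds to $d\eps/\eps$, and by (\ref{binom})
\begin{equation}\label{harm}
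\int_0^1\bigl(\ell_\eps-(1-\eps)^n\bigr)\frac{d\eps}{\eps}=\sum_{k=1}^n\frac{M_k}{k}.
\end{equation}
As in $\ALR$, we set aside half of the weight for very sparse alternatives.
Let $S_n$ be the statistic with $w_k=\frac12 1(k=1)+1/(2kH_n)$, where
$H_n=\sum_{k\le n}1/k$.

\begin{theorem}\label{pareto}
(a) Under $H_0$, $\Pr(S_n(w)\ge x)=\bar w/x$ for all $n$, $w$ and $x\ge\bar w$.
In particular, $1/S_n$ is exactly uniform on $(0,1)$.

(b) For every data set, with $x=\BJ$,
\[
\frac1{S_n}\ \le\ 2\min\Bigl\{\min_i\frac{np_{(i)}}{i},\
\frac{H_n\,x}{e^x-1-x}\Bigr\}.
\]

(c) For each $\alpha\in(0,1)$, the test that rejects if $S_n\ge1/\alpha$ attains
the optimal detection boundary.
\end{theorem}

By (b), this test rejects whenever the test of Simes~(1986) rejects at level
$\alpha/2$. It also rejects whenever $\BJ$ exceeds a threshold
$(1+o(1))\log\log n$, which to first order is the critical value of $\BJ$ itself.

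\begin{proof}
(a) Put $N(t)=\#\{i:p_i<t\}$ and $V(t)=\sum_kw_kM_k(N(t),t)$. For $s<t$, the law
of $N(s)$ given $\{N(u):u\ge t\}$ is $\mathrm{bin}(N(t),s/t)$. Its $k$th
factorial moment is $(N(t))_k(s/t)^k$. So $V$ is a nonnegative martingale as $t$
runs down from 1 to 0, and it is right-continuous in this direction. It
increases continuously between p-values, jumps only downwards, and vanishes for
$t\le p_{(1)}$. Hence it reaches a higher level without overshoot, and optional
stopping gives
\begin{equation}\label{doob}
\Pr\bigl(V(s)<x\text{ for all }s\le t\bigr)=\E\bigl(1-V(t)/x\bigr)_+ .
\end{equation}
Now take $t=1$ and use $V(1)=\bar w$ and $\sup V=S_n(w)$.

(b) The first bound comes from the term $k=1$. For the second, suppose $x>0$ and
let $i$ attain the maximum in $\BJ$. The function $\log\ell_\eps(i,p_{(i)})$ is
concave, is zero at $\eps=0$, and equals $x$ at some $\hat\eps$. So
$\ell_\eps\ge e^{x\eps/\hat\eps}$ on $[0,\hat\eps]$. The integrand in
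(\ref{harm}) is nonnegative, so the integral is at least
$\int_0^1(e^{xv}-1)\,dv/v\ge(e^x-1-x)/x$.

(c) We argue as Donoho and Jin~(2004) do. If $r>\rho^*(\beta)$, then
$\zeta=\frac{1+q}2-\beta-(\sqrt q-\sqrt r)^2$ is positive for some $q\in(r,1)$:
take $q=4r$ if $r<\frac14$, and $q$ close to 1 otherwise. At $t=n^{-q}$ we have
$\E N(t)-nt=n^{\zeta+o(1)}\sqrt{nt}$. By Chebyshev's inequality,
$\BJ\ge(N(t)-nt)^2/(2N(t))\ge n^{\zeta/3}$ with probability tending to one.
Now apply (b).
\end{proof}

Two consequences of the case $w=(1,0,\ldots,0)$ will be needed. For
$0<\theta<1$ and $1\le k<n$,
\begin{equation}\label{lower}
\Pr\bigl(p_{(j)}>\tfrac{\theta j}{n},\ j\le n\bigr)=1-\theta,\qquad
\Pr\bigl(p_{(j)}>\tfrac jn,\ j\le k\bigr)\ge\frac1{4k}.
\end{equation}
The first is the identity of Daniels~(1945). By (\ref{doob}), the second
probability equals $\E|N(k/n)-k|/(2k)$, and $\Pr(N(k/n)\ne k)\ge\frac12$.

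\section{Approximating the null distributions with polynomial accuracy}\label{main}

From now on the p-values are independent and uniform. For $b>0$ define
$\nu=\nu(b)\in(0,1)$ by
\begin{equation}\label{nu}
\int_0^\infty\bigl(1-e^{\theta b-\theta^2/2}\bigr)\theta^{-1-\nu}\,d\theta=0.
\end{equation}
The integrand changes sign only at $\theta=2b$. Hence $(2b)^\nu$ times the
integral decreases strictly from $+\infty$ to $-\infty$ on $0<\nu<1$, and the
root is unique. It decreases in $b$. Splitting the integral at 1 gives
\[
\frac1\nu=\int_0^1(e^{\theta b-\theta^2/2}-1)\theta^{-1-\nu}d\theta
+\int_1^\infty e^{\theta b-\theta^2/2}\theta^{-1-\nu}d\theta .
\]
For large $b$ this first shows $\nu=O(b^2e^{-b^2/2})$. Laplace's method then gives
\begin{equation}\label{nuasy}
\nu(b)=b\phi(b)\bigl(1-b^{-2}+O(b^{-4})\bigr),\qquad b\to\infty,
\end{equation}
where $\phi=\Phi'$. In particular, $\nu\asymp(1+b)e^{-b^2/2}$ on $(0,\infty)$.

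\begin{theorem}\label{law}
Let $T_n=\HC$ or $T_n=\sqrt{2\BJ}$. There are absolute constants $C,n_0$ and a
function $\omega$, depending on the choice of statistic but not on $n$, such that
for $n\ge n_0$
\[
\Bigl|\Pr(T_n\le b)-e^{-\omega(b)}n^{-\nu(b)/2}\Bigr|\ \le\
\frac{(\log n)^C}{\sqrt n}\ \Pr(T_n\le b)\,\Pr(T_n>b).
\]
This holds for all $b>0$ if $T_n=\HC$, and for $0<b\le\log n$ if
$T_n=\sqrt{2\BJ}$. As $b\to\infty$,
\begin{equation}\label{omega}
\omega_{\mathrm{HC}}(b)=b^{-2}+O(b^{-4}),\qquad
\omega_{\mathrm{BJ}}(b)=O(b^3e^{-b^2/2}).
\end{equation}
\end{theorem}

The function $\omega$ is defined as a limit, but it can be read off from a single
sample size. If $n\ge n_1\ge n_0$ and $b$ is in the range allowed for $n_1$, then
\[
\Pr(T_n\le b)\ \approx\ \Pr(T_{n_1}\le b)\,(n_1/n)^{\nu(b)/2}
\]
with relative error $O((\log n_1)^C/\sqrt{n_1})$ in both tails, however large $n$
is. This follows by summing (\ref{cauchy}) below.

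The proof takes up the rest of this section. Theorem~\ref{pareto} supplies a
boundary that is close to that of $T_n$ and whose non-crossing probability is
known exactly. We show that the ratio of the two non-crossing probabilities
hardly changes when $n$ is doubled. No order statistics are discarded.

Throughout, $n$ is large and $K=\log n$. We write $X=\tO(Y)$ if $|X|\le K^CY$ for
an absolute constant $C$. A second sample size $n'\in[n,2n]$ is fixed, and primes
mark the quantities that belong to it. Until the last part of the proof we assume
$0<b\le K$.

\subsection{A boundary with a known crossing probability}

Put $x_j=np_{(j)}$ and $Q_n(a)=\Pr(x_j>a_j,\ j\le m)$. Then
$\Pr(T_n\le b)=Q_n(c)$, where $c_j\in(0,j)$ is the value of $x_j$ at which the
$j$th term of $T_n$ equals $b$.

For the comparison boundary take the weights
\[
w_k=\frac{\nu\,\Gamma(k-\nu)}{\Gamma(1-\nu)\,k!},\qquad\text{so that}\qquad
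W_n:=1-\sum_{k\le n}w_k=\prod_{k\le n}\Bigl(1-\frac\nu k\Bigr).
\]
For $j\le n$ define $\gamma_j$ by $\sum_kw_kM_k(j,\gamma_j/n)=1$.
Theorem~\ref{pareto}(a) gives
\begin{equation}\label{product}
\Pr(x_j>\gamma_j,\ j\le n)=W_n\ge1-\nu H_n .
\end{equation}
The beta integral shows that
$w_k=\nu W_n\int_0^1\binom nk\eps^{k-1-\nu}(1-\eps)^{n-k}d\eps$. Setting
$\ell_\eps=0$ for $\eps>1$, we obtain from (\ref{binom})
\begin{equation}\label{mix}
1-\sum_{k=1}^nw_kM_k(j,t)=\nu W_n\int_0^\infty\bigl(1-\ell_\eps(j,t)\bigr)\eps^{-1-\nu}d\eps .
\end{equation}
This is the binomial counterpart of (\ref{nu}). Since $\ell_\eps(j,j/n)\le1$, we
have $\gamma_j<j$.

Call a positive sequence $a$ \emph{regular} if $a_j/j$ is nondecreasing,
$a_j\le j$, and $\log(a_j/j)=\tO(j^{-1/2})$. Weighted geometric means of regular
sequences are regular.

\begin{lemma}\label{bdry}
Let $a$ be $c$ or $\gamma$. Put $g_j=\log(c_j/\gamma_j)$ and
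$\eta_j=\log(a_j'/a_j)$. For indices up to $m$:
\begin{itemize}
\item[(i)] $a$ is regular, and $a_m=m-b\sqrt n/2+\tO(1)$;
\item[(ii)] $g_j=\tO(1/j)$ and $g_j'-g_j=\tO(1/n)$;
\item[(iii)] $\eta_j=\tO(n^{-1/2})$ and $j(\eta_{j+1}-\eta_j)=\tO(n^{-1/2})$.
\end{itemize}
\end{lemma}

\begin{proof}
With $u=j/n$, the ratio $y=a_j/j$ solves, for higher criticism, Berk-Jones and
$\gamma$ respectively,
\begin{equation}\label{three}
\frac{j(1-y)^2}{y(1-uy)}=b^2,\quad
j\int_y^1\frac{(1-v)\,dv}{v(1-uv)}=\frac{b^2}2,\quad
\sum_{k\le j}\frac{w_k}{y^{k}}\prod_{l<k}\frac{1-l/j}{1-l/n}=1 .
\end{equation}
Each left side decreases in $y$ and increases in $j$. So $a_j/j$ is
nondecreasing, and for $\gamma$ this holds for all $j\le n$. In the three cases,
\begin{equation}\label{first}
c_1\ge(2+b^2)^{-1},\qquad c_1\ge e^{-1-b^2/2},\qquad\gamma_1=\nu .
\end{equation}
Thus $e^{-K^2}\le y<1$.

\emph{Small indices.} Passing from $n$ to $n'$ multiplies the first two left
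sides in (\ref{three}) by a factor in $[1-u,1]$. Their logarithmic derivatives
with respect to $\log(1/y)$ are at least $1$ and $K^{-2}$, respectively. For the
second one, note that the integral is convex in $\log(1/y)$ and vanishes at
$y=1$. In the third equation the $k$th term is multiplied by a factor in
$[(1-u)^k,1]$. Hence $\eta_j=\tO(j/n)$ in all cases. Together with
$|\log y|\le K^2$, this proves the required bounds for $j\le2K^8$.

\emph{Large indices.} Let $j\ge K^8$, $h=j^{-1/2}$ and $\sigma=\sqrt{j(1-u)}$, and
write $nt=j-z\sigma$. The binomial log-likelihood ratio of $j/n$ to $t$ at the
count $j$ is
\[
\kappa(z)=\int_0^z\frac{v\,dv}{D(v)},\qquad
D(v)=\bigl(1-vh\sqrt{1-u}\bigr)\Bigl(1+\frac{vhu}{\sqrt{1-u}}\Bigr).
\]
The equation for $c_j$ is $z/\sqrt{D(z)}=b$ or $z\sqrt{2\kappa(z)/z^2}=b$. The
substitution $n\eps(1-t)=\theta\sigma$ gives
$\ell_\eps=e^{\kappa(z)-\kappa(z-\theta)}$ for $\eps<1$. By (\ref{nu}) and
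(\ref{mix}), the equation for $\gamma_j$ is $G(z)+R(z)=0$, where
\[
G(z)=\int_0^{10K}\bigl(e^{\kappa(z)-\kappa(z-\theta)}-e^{\theta b-\theta^2/2}\bigr)
\theta^{-1-\nu}d\theta
\]
and $R(z)$ is the corresponding integral over $\theta>10K$.

Regard $h,u,z$ as complex variables with $|h|\le2K^{-4}$, $|u|\le\frac34$ and
$|z-b|\le r_0:=1/(100K)$. For $0\le\theta\le10K$,
\begin{equation}\label{expo}
\kappa(z)-\kappa(z-\theta)-(\theta b-\theta^2/2)=\theta\bigl(z-b+O(|h|K^2)\bigr).
\end{equation}
Here $|h|K^2=o(r_0)$, so (\ref{expo}) has modulus at most $\frac19$. With
$I=\int_0^{10K}e^{\theta b-\theta^2/2}\theta^{-\nu}d\theta\ge\frac12$, we get
\[
|G(z)/I-(z-b)|\le|z-b|/9+O(|h|K^2).
\]
The two equations for $c_j$ have the form $z-b+O(|h|K^2)=0$. By Rouch\'e's
theorem, each of them, and also $G=0$, has exactly one root $z(h,u)$ in the disc.
This root is analytic, is real for real $(h,u)$, and equals $b+O(|h|K^2)$.

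The remainder $R$ is negligible. Return to the real values of $h,u$ and to real
$z$ with $|z-b|\le r_0/2$. Cauchy's estimate gives $G'(z)\ge I/2\ge\frac14$. By
(\ref{expo}) at $\theta=10K$ and log-concavity, both $\ell_\eps$ and
$e^{\theta b-\theta^2/2}$ are at most $e^{-3K\theta}$ for $\theta\ge10K$. So
$|R|\le e^{-K^2}$, and the root of $G+R$ is within $4e^{-K^2}$ of that of $G$.

Since $y=1-zh\sqrt{1-u}$, we have in all three cases
\[
\log(a_j/j)=-bh\sqrt{1-u}+h^2f(h,u)+O(e^{-K^2}).
\]
The analytic function $f$ is the same for $n$ and $n'$. By Cauchy's estimates,
$f$ and its partial derivatives up to order two are $\tO(1)$ for $|h|\le K^{-4}$
and $|u|\le\frac12$. This gives (i). The leading terms for $c$ and $\gamma$
cancel, and $h^2u=1/n$, which gives (ii). Finally, up to $O(e^{-K^2})$, $\eta_j$
is the difference of the values of the first two terms at $(h,un/n')$ and at
$(h,u)$. This difference is $\tO(hu)$, and so is its image under
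$j\,d/dj=-\frac h2\partial_h+u\partial_u$. As $hu=\sqrt j/n$, (iii) follows.
\end{proof}

\begin{lemma}\label{solv}
Let $\psi(y)=y^{-\nu}1(y>0)/\Gamma(1-\nu)$ and $A(b)=\E\psi(b+Z)$ with
$Z\sim N(0,1)$. Then
\[
\log Q_n(\gamma)=-\tfrac\nu2\log n+\log A(b)+\tO(\nu/\sqrt n).
\]
\end{lemma}

\begin{proof}
Let $t=\gamma_m/n$, and let $V$ be the martingale for the present weights. Since
$\gamma$ is increasing, $V(t)<1$ if and only if $N(t)<m$. Up to a null set, the
event defining $Q_n(\gamma)$ is $\{V(s)<1\text{ for all }s\le t\}$. We apply
(\ref{doob}) and (\ref{mix}), and use that $\ell_\eps$ is a likelihood ratio:
\begin{align*}
Q_n(\gamma)&=\E\bigl[1-V(t);\,N(t)<m\bigr]\\
&=\nu W_n\int_0^\infty\Pr\bigl(t<p_{(m)}\le t+\eps(1-t)\bigr)\eps^{-1-\nu}d\eps\\
&=W_n\,\E\Bigl[\Bigl(\frac{x_m-\gamma_m}{n-\gamma_m}\Bigr)^{-\nu};\,x_m>\gamma_m\Bigr].
\end{align*}
We have $\Gamma(1-\nu)W_n=\Gamma(n+1-\nu)/n!=n^{-\nu}e^{O(\nu/n)}$. With
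$Y=2(x_m-\gamma_m)/\sqrt n$, Lemma~\ref{bdry}(i) therefore gives
\[
Q_n(\gamma)=n^{-\nu/2}e^{\tO(\nu/\sqrt n)}\,\E\psi(Y).
\]
By Stirling's formula, $Y$ has density $\phi(y-b)(1+\tO(n^{-1/2}))$ for
$|y-b|\le3K$. Outside this interval $0\le\psi\le1$, and both $Y$ and $b+Z$ have
mass at most $e^{-4K^2}$ there. Integrating $\psi-1$ against the two densities,
\[
\E\psi(Y)-A(b)=\tO(n^{-1/2})\,\E|\psi(b+Z)-1|+O(e^{-4K^2}).
\]
It remains to check that $\E|\psi(b+Z)-1|=O(\nu\log(2+b))$ and that $A$ is
bounded away from zero. For $\nu\ge\frac12$ the first claim follows from
$\int_0^1\psi=1/\Gamma(2-\nu)\in[1,2]$. For $\nu<\frac12$ it follows from
$\Pr(b+Z\le0)=O(\nu)$ and
$|\psi(y)-1|\le C\nu(1+|\log y|)\max(1,y^{-1/2})$ for $y>0$. Consequently
$A(b)\to1$ as $b\to\infty$. For bounded $b$, the inequality $\int_0^1\psi\ge1$
bounds $A$ from below.
\end{proof}

\subsection{The effect of moving a boundary}

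Consider $N$ uniform points on $[0,L]$ and a boundary $0<a_1<\cdots<a_k<L$ with
$k\le N$. Let $\mathcal E$ be the event that the ordered points satisfy $x_j>a_j$
for $j\le k$. Given $\mathcal E$, they are uniform on a polytope. Put
\[
d_j=-\frac{\partial}{\partial a_j}\log\Pr(\mathcal E),\qquad\pi_j=a_jd_j .
\]
Then $d_j$ is the volume of the face $x_j=a_j$ divided by the volume of the
polytope. Equivalently, it is the conditional density of $x_j$ at $a_j$.

When $k=N$, write $\vol(a;L)$ for the volume and $d_j(a;L)$ for $d_j$. The volume
is a homogeneous polynomial of degree $N$ in $(a,L)$, and it is invariant under a
common translation of all its arguments. In general, conditioning on $x_{i+1}$
gives
\begin{equation}\label{cond}
d_j=\E\bigl[d_j(a_1,\ldots,a_i;x_{i+1})\mid\mathcal E\bigr],\qquad j\le i\le k,\ i<N.
\end{equation}

The next lemma is the central step. It expresses the total sensitivity of $d_j$
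to the rest of the boundary through first derivatives alone.

\begin{lemma}\label{sumrule}
(i) $d_j$ is nonincreasing in $L$ and in each $a_l$ with $l\ne j$. It does not
decrease when constraints with indices above $j$ are removed.

(ii) Let $k=N$, $a_{N+1}=L$ and $B_j=j-\sum_{l<j}(a_j-a_l)d_l$. Then
\[
\sum_{l\le N+1,\ l\ne j}|a_l-a_j|\,\Bigl|\frac{\partial\log d_j}{\partial a_l}\Bigr|=2B_j-1 .
\]
\end{lemma}

\begin{proof}
(i) Drop the $j$th constraint, and let $F(x)$ be the volume of the section
$x_j=x$. Then $1/d_j=\int_{a_j}^\infty F(x)/F(a_j)\,dx$. Each defining inequality
says that one of the variables $x_i,a_l,L$ is smaller than another. So the
indicator $\chi$ of the region is MTP$_2$ jointly in these variables, that is,
$\chi(v\vee v')\chi(v\wedge v')\ge\chi(v)\chi(v')$. Integrating out variables
preserves this property, see Karlin and Rinott~(1980). Hence for $x>a_j$ the
ratio $F(x)/F(a_j)$ is nondecreasing in $a_l$ and in $L$. Removing a constraint
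amounts to lowering $a_l$ to zero.

(ii) The face is a product, so
\[
d_j=\frac{\vol(a_1,\ldots,a_{j-1};a_j)\ \vol(a_{j+1},\ldots,a_N;L)}{\vol(a;L)} .
\]
Thus $d_j$ is a function of the differences $a_l-a_j$ and is homogeneous of
degree $-1$. Put $t_l=(a_l-a_j)\,\partial\log d_j/\partial a_l$. Euler's identity
for $d_j$ gives $\sum_{l\ne j}t_l=-1$. Euler's identity for the first factor,
which has degree $j-1$, gives $\sum_{l<j}t_l=B_j-1$. So $\sum_{l>j}t_l=-B_j$.
By (i), $t_l\ge0$ for $l<j$ and $t_l\le0$ for $l>j$.
\end{proof}

\begin{lemma}\label{apriori}
Let $n/3\le N\le2n$ and $i\le\min(k,N/2)$, and suppose that $a_j\le jL/N$ for all
$j$. Then $\sum_{j\le i}\pi_j=\tO(\sqrt i)$. If moreover
$\Pr(\mathcal E^c)=\tO(\delta)$ for some $\delta\in[e^{-K^2},1]$, then
$\sum_{j\le i}\pi_j=\tO(\delta\sqrt i)$.
\end{lemma}

\begin{proof}
By scaling we may take $L=1$, and by Lemma~\ref{sumrule}(i) we may take $k=i$.
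For the boundary $sa$, the non-crossing probability is the integral of
$(N)_is^i(1-sx_i)_+^{N-i}$ over $\{x_1<\cdots<x_i,\ x_j>a_j\}$. Differentiating
at $s=1$ gives
\[
\sum_{j\le i}\pi_j=\frac{\E[\xi;\mathcal E]}{\Pr(\mathcal E)}
=-\frac{\E[\xi;\mathcal E^c]}{\Pr(\mathcal E)},\qquad\xi=\frac{Nx_i-i}{1-x_i},
\]
where we used $\E\xi=0$.

Let $p=\lceil K^2\rceil$. Bernstein's inequality for the binomial distribution
gives $\|Nx_i-i\|_{2p}=O(p\sqrt i)$. The moments of the beta distribution give
$\|(1-x_i)^{-1}\|_{2p}=O(1)$. So $\|\xi\|_p=\tO(\sqrt i)$. By H\"older's
inequality, for any random variable $X$ and event $\mathcal A$,
\begin{equation}\label{holder}
\E[|X|;\mathcal A]\le e\,\|X\|_p\max\bigl(\Pr(\mathcal A),e^{-K^2}\bigr).
\end{equation}
Since $\Pr(\mathcal E)\ge1/(4i)$ by (\ref{lower}), the choice
$\mathcal A=\mathcal E$ proves the first claim. If $\Pr(\mathcal E)\ge\frac12$,
the choice $\mathcal A=\mathcal E^c$ proves the second. Otherwise
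$1=\tO(\delta)$, and the second claim follows from the first.
\end{proof}

\begin{lemma}\label{stable}
Fix $s\in[0,1]$. Let $\pi_j$ belong to $N=L=n$ and the boundary
$a_j=\gamma_j^{1-s}c_j^s$, $j\le m$. Let $\pi_j'$ be its counterpart for $n'$.
Then, uniformly in $s$ and $j\le m$,
\[
\pi_j'-\pi_j=\tO\bigl(\sqrt{j/n}\,\bigr)(\pi_j+\pi_j').
\]
\end{lemma}

\begin{proof}
The claim is trivial for $j>m/2$, so let $j\le m/2$. Put $L_0=m+K^2\sqrt m$.

\emph{Step 1. For $N=k=m$, any regular $a$ and $a_m<L\le L_0$, we have
$B_j=\tO(\sqrt j)$.} By Lemma~\ref{sumrule}, $B_j$ is positive and nondecreasing
in $L$. So take $L=L_0$. Translation invariance and Euler's identity give
\[
\sum_{l\le j}(x-a_l)\,d_l(a_1,\ldots,a_j;x)=j .
\]
By (\ref{cond}) and Jensen's inequality, it follows that
$\sum_{l\le j}d_l\ge j/\E[x_{j+1}\mid\mathcal E]$. By (\ref{lower}),
$\Pr(\mathcal E)\ge1-m/L_0\ge n^{-1/2}$. Applying (\ref{holder}) to
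$X=mx_{j+1}/L_0-(j+1)$ gives $\E[x_{j+1}\mid\mathcal E]\le j+\tO(\sqrt j)$. Also
$a_j\ge j-\tO(\sqrt j)$ by regularity. With Lemma~\ref{apriori},
\[
B_j=j-a_j\sum_{l\le j}d_l+\sum_{l\le j}\pi_l\le\tO(\sqrt j).
\]

\emph{Step 2. Removing the sample size.} For $a_m<L\le L_0$ we have
$L-a_j\ge n/5$. By Lemma~\ref{sumrule}(ii) and Step~1,
$\partial_L\log d_j(a;L)=\tO(\sqrt j/n)$. Since $L_0-a_m=\tO(\sqrt n)$,
\[
0\le\log d_j(a;L)-\log d_j(a;L_0)=\tO\bigl(\sqrt{j/n}\,\bigr).
\]
For $L>L_0$ we have $d_j(a;L)\le d_j(a;L_0)$. In the sample of size $n$,
Hoeffding's inequality and (\ref{lower}) give
$\Pr(x_{m+1}>L_0\mid\mathcal E)\le1/n$. Hence (\ref{cond}) with $i=m$ shows that
\[
\log d_j=\log d_j(a;L_0)+\tO\bigl(\sqrt{j/n}\,\bigr).
\]
The same argument in the sample of size $n'$, again with $i=m$, gives
\[
\log d_j'=\log d_j(a_1',\ldots,a_m';L_0)+\tO\bigl(\sqrt{j/n}\,\bigr).
\]

\emph{Step 3. Moving the boundary.} Keep $a_{m+1}=L_0$ fixed and consider
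$a_l(\tau)=a_le^{\tau\eta_l}$ for $l\le m$ and $0\le\tau\le1$. These boundaries
are regular, so $a_l\le l(a_{l+1}-a_l)$ along the path. By
Lemma~\ref{bdry}(iii), the velocities $\dot a_l=a_l\eta_l$ satisfy, for $l<m$,
\[
|\dot a_{l+1}-\dot a_l|\le|\eta_{l+1}|(a_{l+1}-a_l)+a_l|\eta_{l+1}-\eta_l|
=\tO(n^{-1/2})(a_{l+1}-a_l).
\]
Thus $|\dot a_l-\dot a_j|=\tO(n^{-1/2})|a_l-a_j|$ for all $l\le m$. This also
holds for $l=m+1$, because $a_j\le L_0-a_j$. Translation invariance,
Lemma~\ref{sumrule}(ii) and Step~1 now give
\[
\frac{d}{d\tau}\log d_j=\sum_{l\ne j}(\dot a_l-\dot a_j)
\frac{\partial\log d_j}{\partial a_l}=\tO\bigl(\sqrt{j/n}\,\bigr).
\]
Together with Step~2 and $\eta_j=\tO(n^{-1/2})$, this proves
$\log(\pi_j'/\pi_j)=\tO(\sqrt{j/n})$. The lemma follows from
$|x-y|\le(x+y)|\log(x/y)|$.
\end{proof}

\subsection{Proof of Theorem~\ref{law}}

Let $\delta=(1+b)^{-2}$ for higher criticism and $\delta=e^{-b^2/2}$ for
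Berk-Jones. Put $\omega_n=-\log Q_n(c)-\frac\nu2\log n$. We claim that, over the
range of $b$ in the theorem,
\begin{equation}\label{cauchy}
\omega_{n'}-\omega_n=\tO(\delta/\sqrt n),\qquad n\le n'\le2n.
\end{equation}
Granting this, sum over $n,2n,4n,\ldots$. It follows that $\omega_n$ has a limit
$\omega(b)$ and that $\omega_n-\omega=\tO(\delta/\sqrt n)$. The bounds
(\ref{first}) hold for every $b>0$, so $\Pr(T_n>b)\ge\Pr(x_1<c_1)$ is at least a
constant multiple of $\delta$. Exponentiating gives the inequality of the theorem.

\emph{The case $b\le K$.} A sample that crosses $\gamma^{1-s}c^s$ must cross
$\gamma$ or $c$. Crossing $\gamma$ has probability $\tO(\delta)$ by
(\ref{product}). The same holds for $c$: for Berk-Jones by
Theorem~\ref{pareto}(a) and (b), and for higher criticism because
$1=\tO(\delta)$. Lemma~\ref{apriori} therefore gives, uniformly in $s$,
\begin{equation}\label{sums}
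\sum_{j\le i}\pi_j=\tO(\delta\sqrt i)\quad(i\le m),\qquad
\sum_{j\le i}\pi_j'=\tO(\delta\sqrt i)\quad(i\le m').
\end{equation}
Differentiating along the interpolation,
\[
\Delta_n:=\log Q_n(\gamma)-\log Q_n(c)=\int_0^1\sum_{j\le m}\pi_jg_j\,ds .
\]
The integrand of $\Delta_{n'}-\Delta_n$ is
\[
\sum_{j\le m}(\pi_j'-\pi_j)g_j+\sum_{j\le m}\pi_j'(g_j'-g_j)+\sum_{m<j\le m'}\pi_j'g_j' .
\]
By Lemmas~\ref{bdry}(ii) and \ref{stable}, this equals
\[
\tO(n^{-1/2})\sum_{j\le m}\frac{\pi_j+\pi_j'}{\sqrt j}+\tO(n^{-1})\sum_{j\le m'}\pi_j' .
\]
By (\ref{sums}), each of the $O(K)$ dyadic blocks of indices contributes
$\tO(\delta)$ to the first sum, and the second sum is $\tO(\delta\sqrt n)$. Hence
$\Delta_{n'}-\Delta_n=\tO(\delta/\sqrt n)$. Lemma~\ref{solv} and
$\nu=\tO(\delta)$ now yield (\ref{cauchy}).

\emph{Higher criticism with $b>K$.} Here $\nu=O(b^{-2}/n)$, and only the first
few order statistics matter. From (\ref{three}), $c_j\le2j^2/b^2$ and
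$(j-c_j)^2\ge b^2c_j/2$. Therefore
\begin{equation}\label{union}
\Pr(x_j<c_j)\le
\begin{cases}
c_j^j/j!\le(2ej/b^2)^2\,3^{2-j},&2\le j\le b^2/20,\\[2pt]
e^{-(j-c_j)^2/(2j)}\le e^{-b^2/160},&j>b^2/20 .
\end{cases}
\end{equation}
For the last inequality, treat $c_j<j/2$ and $c_j\ge j/2$ separately. It follows
that $\Pr(\HC>b)=O(b^{-2})$, and that the indices above
$J=\lfloor K^2/20\rfloor$ contribute only $O(b^{-2}/n)$.

Split the crossing event for $j\le J$ by the index $j$ of the first crossing. On
each part $x_j\le J$, and $(x_1,\ldots,x_j)$ has density
\[
(n)_jn^{-j}(1-x_j/n)^{n-j}=e^{-x_j}\bigl(1+O(J^2/n)\bigr).
\]
So this event has probability $P(c)(1+O(J^2/n))$, where $P(c)$ is the
corresponding probability for a unit Poisson process. The function $P$ is
increasing, and a change of variables in the same decomposition gives
$P(sc)\le s^JP(c)$ for $s\ge1$. The argument for small indices in
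Lemma~\ref{bdry} applies to higher criticism for every $b$, and it gives
$c_j'/c_j=1+O(J/n)$ for $j\le J$. Hence $Q_{n'}(c')-Q_n(c)=\tO(b^{-2}/n)$, which
proves (\ref{cauchy}).

\emph{Proof of (\ref{omega}).} For higher criticism choose $n$ with
$b-1<\log n<b$. Then $c_1=b^{-2}+O(b^{-4})$, and (\ref{union}) gives
$-\log Q_n(c)=b^{-2}+O(b^{-4})$. Both $\nu\log n$ and $\omega_n-\omega$ are
$O(b^{-4})$. For Berk-Jones choose $n=\lceil e^b\rceil$. Theorem~\ref{pareto}
gives $-\log Q_n(c)=O(b^3e^{-b^2/2})$, and $\nu\log n$ and $\omega_n-\omega$ obey
the same bound. \qed

\section{The accuracy of the extreme value approximation}\label{ev}

Fix $\alpha\in(0,1)$, and write $y=-\log(1-\alpha)$ and $L_2=\log\log n$. The
extreme value critical values examined by Walther~(2011) are $q_\alpha$ for $\BJ$
and $\sqrt{2q_\alpha}$ for $\HC$, where
\[
q_\alpha=L_2+\frac12\log\frac{L_2}{4\pi y^2}.
\]

\begin{corollary}
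Under $H_0$, for fixed $\alpha$ and up to terms $O((\log L_2)^2/L_2^2)$,
\begin{align}
\Pr(\BJ>q_\alpha)&=\alpha+\frac{(1-\alpha)y}{4L_2}
\Bigl(\log\frac{L_2}{4\pi y^2}-2\Bigr),\label{sizeBJ}\\
\Pr\bigl(\HC>\sqrt{2q_\alpha}\bigr)&=\Pr(\BJ>q_\alpha)+\frac{1-\alpha}{2L_2}.\label{sizeHC}
\end{align}
\end{corollary}

\begin{proof}
At $b=\sqrt{2q_\alpha}$, formula (\ref{nuasy}) gives, to the stated order,
\[
\frac\nu2\log n=y\sqrt{\frac{q_\alpha}{L_2}}\Bigl(1-\frac1{2q_\alpha}\Bigr)
=y\Bigl(1+\frac{q_\alpha-L_2-1}{2L_2}\Bigr).
\]
To the same order, $\omega_{\mathrm{BJ}}=0$ and $\omega_{\mathrm{HC}}=1/(2L_2)$ by
(\ref{omega}). Apply Theorem~\ref{law}.
\end{proof}

Thus the extreme value approximation has error of exact order
$\log\log\log n/\log\log n$ for both statistics. The difference between them lies
in the coefficients. For $\BJ$ the error carries the factor $y\approx\alpha$, so
it is a modest fraction of the nominal level. For $\HC$ the smallest p-value adds
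the term in (\ref{sizeHC}), which has no such factor.

These terms account for most of what Walther observed. At $\alpha=5\%$ and
$n=10^2,10^4,10^6$, formula (\ref{sizeBJ}) gives 6.5\%, 6.2\% and 6.1\%. His
simulated sizes for $\BJ$ are 7.2\%, 6.4\% and 6.2\%. Multiplying the acceptance
probability by $e^{-1/b^2}$, the leading approximation to
$e^{-\omega_{\mathrm{HC}}}$, raises the predictions to about 19\%, 16\% and 15\%.
His simulated sizes for $\HC$ are 20.8\%, 19.2\% and 18.0\%.

\section{Related work and remaining questions}\label{other}

The extreme value limits go back to Darling and Erd\H{o}s~(1956). They are due to
Eicker~(1979) and Jaeschke~(1979) for the standardized empirical process. For
Berk-Jones and related statistics, see Wellner and Koltchinskii~(2003) and Jager
and Wellner~(2007). Li and Siegmund~(2015) derived tail approximations for $\HC$
and $\BJ$ that perform very well in simulations, and they stressed the influence
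of the first order statistic on $\HC$. We know of no earlier approximation for
these statistics with a proved error of polynomial order at fixed levels. Exact
values can be computed in $O(n^2)$ operations, see Moscovich~(2020).

Power laws for staying on one side of a square-root boundary are classical for
Brownian motion, see Novikov~(1971) and Uchiyama~(1980). The exponent there is
also $\nu(b)/2$, and (\ref{nu}) says that the parabolic cylinder function $D_\nu$
vanishes at $-b$. Breiman~(1967) and Greenwood and Perkins~(1983) studied exit
times of random walks from square-root regions. The closest result to
Theorem~\ref{law} is that of Denisov, Sakhanenko, Terveer and Wachtel~(2025). They
show that a random walk stays on one side of a fixed, exact square-root boundary
with probability asymptotic to a constant times a power of $n$. A test of fixed
level requires $b$ to grow with $n$, and its boundary changes with $n$.
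Theorem~\ref{law} supplies the required uniformity, together with a rate and
relative accuracy in the upper tail.

Theorem~\ref{pareto}(a) combines Doob's maximal identity with the method of
mixtures of Robbins and Siegmund~(1970). For Brownian motion this is closely
related to the method of images, see Lerche~(1986). With all weight on $k=1$ it is
the identity of Daniels~(1945) and Simes~(1986), and with all weight on one
$k>1$ it is the identity of Sarkar~(2008). Denuit, Lef\`evre and Picard~(2003)
develop the polynomial structure behind such crossing probabilities. The reverse
martingale $\ell_\eps(N(t),t)$ appears in Reeve's~(2024) proof of the
Dvoretzky-Kiefer-Wolfowitz-Massart inequality. The uniform prior on $\beta$ and
the equal split of the weight in $S_n$ are taken from Walther~(2011).

We have not computed $C$ and $n_0$, so Theorem~\ref{law} does not certify a
numerical error at a given sample size. We also have not shown that the rate
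$n^{-1/2}$ is best possible. Thresholds $b>\log n$ for Berk-Jones remain to be
treated. So do the two-sided statistics, for which the martingale can overshoot
the second boundary.

\subsection*{References}

\begin{description}
\item[] \textsc{Berk, R.H.} and \textsc{Jones, D.H.} (1979). Goodness-of-fit test
statistics that dominate the Kolmogorov statistics. \textit{Z. Wahrsch. Verw.
Gebiete} \textbf{47} 47--59.

\item[] \textsc{Breiman, L.} (1967). First exit times from a square root boundary.
\textit{Proc. Fifth Berkeley Symp.} \textbf{2}, Part 2, 9--16.

\item[] \textsc{Daniels, H.E.} (1945). The statistical theory of the strength of
bundles of threads. I. \textit{Proc. Roy. Soc. London A} \textbf{183} 405--435.

\item[] \textsc{Darling, D.A.} and \textsc{Erd\H{o}s, P.} (1956). A limit theorem
for the maximum of normalized sums of independent random variables.
\textit{Duke Math. J.} \textbf{23} 143--155.

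\item[] \textsc{Denisov, D., Sakhanenko, A., Terveer, S.} and
\textsc{Wachtel, V.} (2025). Random walks with square-root boundaries: the case
of exact boundaries $g(t)=c\sqrt{t+b}-a$. arXiv:2501.04554.

\item[] \textsc{Denuit, M., Lef\`evre, C.} and \textsc{Picard, P.} (2003).
Polynomial structures in order statistics distributions. \textit{J. Statist.
Plann. Inference} \textbf{113} 151--178.

\item[] \textsc{Donoho, D.} and \textsc{Jin, J.} (2004). Higher criticism for
detecting sparse heterogeneous mixtures. \textit{Ann. Statist.} \textbf{32}
962--994.

\item[] \textsc{Eicker, F.} (1979). The asymptotic distribution of the suprema of
the standardized empirical processes. \textit{Ann. Statist.} \textbf{7} 116--138.

\item[] \textsc{Greenwood, P.} and \textsc{Perkins, E.} (1983). A conditioned
limit theorem for random walk and Brownian local time on square root boundaries.
\textit{Ann. Probab.} \textbf{11} 227--261.

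\item[] \textsc{Ingster, Y.I.} (1997). Some problems of hypothesis testing leading
to infinitely divisible distributions. \textit{Math. Methods Statist.} \textbf{6}
47--69.

\item[] \textsc{Jaeschke, D.} (1979). The asymptotic distribution of the supremum
of the standardized empirical distribution function on subintervals.
\textit{Ann. Statist.} \textbf{7} 108--115.

\item[] \textsc{Jager, L.} and \textsc{Wellner, J.A.} (2007). Goodness-of-fit
tests via phi-divergences. \textit{Ann. Statist.} \textbf{35} 2018--2053.

\item[] \textsc{Karlin, S.} and \textsc{Rinott, Y.} (1980). Classes of orderings
of measures and related correlation inequalities. I. \textit{J. Multivariate
Anal.} \textbf{10} 467--498.

\item[] \textsc{Lerche, H.R.} (1986). \textit{Boundary Crossing of Brownian
Motion}. Lecture Notes in Statistics \textbf{40}. Springer, Berlin.

\item[] \textsc{Li, J.} and \textsc{Siegmund, D.} (2015). Higher criticism:
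$p$-values and criticism. \textit{Ann. Statist.} \textbf{43} 1323--1350.

\item[] \textsc{Moscovich, A.} (2020). Fast calculation of p-values for one-sided
Kolmogorov-Smirnov type statistics. arXiv:2009.04954.

\item[] \textsc{Novikov, A.A.} (1971). On stopping times for a Wiener process.
\textit{Theory Probab. Appl.} \textbf{16} 449--456.

\item[] \textsc{Reeve, H.W.J.} (2024). A short proof of the
Dvoretzky-Kiefer-Wolfowitz-Massart inequality. arXiv:2403.16651.

\item[] \textsc{Robbins, H.} and \textsc{Siegmund, D.} (1970). Boundary crossing
probabilities for the Wiener process and sample sums. \textit{Ann. Math.
Statist.} \textbf{41} 1410--1429.

\item[] \textsc{Sarkar, S.K.} (2008). Generalizing Simes' test and Hochberg's
stepup procedure. \textit{Ann. Statist.} \textbf{36} 337--363.

\item[] \textsc{Simes, R.J.} (1986). An improved Bonferroni procedure for multiple
tests of significance. \textit{Biometrika} \textbf{73} 751--754.

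\item[] \textsc{Uchiyama, K.} (1980). Brownian first exit from and sojourn over
one sided moving boundary and application. \textit{Z. Wahrsch. Verw. Gebiete}
\textbf{54} 75--116.

\item[] \textsc{Walther, G.} (2011). The average likelihood ratio for large-scale
multiple testing and detecting sparse mixtures. arXiv:1111.0328.

\item[] \textsc{Wellner, J.A.} and \textsc{Koltchinskii, V.} (2003). A note on the
asymptotic distribution of Berk-Jones type statistics under the null hypothesis.
In \textit{High Dimensional Probability III} 321--332. Birkh\"auser, Basel.
\end{description}

\end{document}
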